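# Sup-Norm and $L^p$ Rates for Nonlinear Conditional Moment Models With Possibly Nonsmooth Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Pouzo (2012) bound the Banach norm error of penalized sieve minimum distance estimators by a modulus of continuity evaluated at a nonparametric rate. For random samples, and given a localized pilot estimator, we show that one correction step replaces that rate by a linearization error plus a noise term, which is $\sqrt{\log n/n}$ for the sup-norm. We then obtain explicit $L^p$ rates, $1\le p\le\infty$, in mildly ill-posed models with Hölder smoothness $\alpha$, degree of ill-posedness $\varsigma$ and dimension $d$. These rates require a bounded scalar residual whose conditional mean has a $\kappa$-Hölder derivative, a bounded conditional density of the regressors, and link, curvature and instrument conditions. The tuning uses the smoothness parameters. For quantile instrumental variables (IV) regression under these conditions, with cosine instruments, we prove matching lower bounds. The minimax sup-norm rate equals that of mean IV regression if and only if $\kappa\alpha\ge\varsigma+d/2$. Otherwise it is polynomially slower, and we determine it up to a logarithmic factor.

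KEYWORDS: Nonlinear ill-posed inverse, sieve minimum distance, modulus of continuity, sup-norm rate, minimax lower bound, additive quantile IV.

JEL Classification: C13, C14, C26.

## 1 Introduction

We study how accurately a function $h_0\in\mathcal H$ of endogenous variables can be recovered from the restriction

$$m(X,h_0)=0,\qquad m(X,h)\equiv E[\rho(Z,h)\mid X]. \tag{1}$$

The instrument $X$ is part of the observation $Z$. The known residual $\rho$ may be nonlinear and discontinuous in $h$. Nonparametric mean IV regression (NPIV) has $\rho=Y_0-h(Y)$, and nonparametric quantile IV regression (NPQIV) has $\rho=1\{Y_0\le h(Y)\}-\gamma$.

The general rate result for (1) is Theorem 4.1 of Chen and Pouzo (2012) (henceforth CP). Under a local curvature condition, their penalized sieve minimum distance (PSMD) estimator satisfies, in any Banach norm,

$$\|\hat h-h_0\|_s=O_p\big(\|h_0-\Pi_nh_0\|_s+\omega_n(\delta_n)\big). \tag{2}$$

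Here $\Pi_nh_0$ is a sieve approximation, $\omega_n$ is the sieve modulus of continuity, and $\delta_n$ is at least the nonparametric rate for estimating $m$.

Consider a function of smoothness $\alpha$ in $d$ variables, with degree of ill-posedness $\varsigma$, and put $S=2(\alpha+\varsigma)+d$. With $\delta_n=n^{-(\alpha+\varsigma)/S}$, the bound (2) gives the optimal $L^2$ rate $n^{-\alpha/S}$. In the sup-norm it gives only $n^{-2\alpha(\alpha+\varsigma)/S^2}$. For NPIV, Chen and Christensen (2018) (CC) obtained the polynomially faster optimal rate $(\log n/n)^{\alpha/S}$, using the closed form of two stage least squares. We determine how much of this gap can be closed in nonlinear models.

First, for the general model (1) and any Banach norm, Theorem 3.1 replaces $\delta_n$ in (2) by $\eta_n+\sqrt{\log N_n/n}$. Here $\eta_n$ is a linearization error and $N_n$ is the number of linear functionals needed to determine the norm. The theorem assumes random sampling and a localized pilot, and it uses a symmetrized modulus.

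Second, Theorem 4.1 gives the rate of a single estimator in every $L^p$ norm. It covers bounded scalar residuals and regressors with a bounded density given $X$, under link, curvature and instrument conditions. The rate depends on the Hölder exponent $\kappa\in(0,1]$ of the derivative of the conditional mean of the residual. For NPQIV, $\kappa$ is the Hölder exponent of the outcome density. In the sup-norm there are three regimes:

| Regime | Sup-norm rate |
|---|---|
| $\kappa\alpha\ge\varsigma+d/2$ | $(\log n/n)^{\alpha/S}$ |
| $\varsigma<\kappa\alpha<\varsigma+d/2$ | $n^{-2(1+\kappa)\alpha^2/S^2}$ |
| $\kappa\alpha\le\varsigma$ | $n^{-2\alpha(\alpha+\varsigma)/S^2}$ |

The first two rates improve on (2) by a power of $n$.

Third, Theorem 5.1 shows that these rates, and their $L^p$ counterparts, are minimax for NPQIV under the same conditions with cosine instruments. The first rate is exact. The other two are optimal up to a power of $\log n$. Thus nonlinearity can slow the sup-norm rate polynomially while leaving the $L^2$ rate unchanged, even when CP's curvature condition holds on the whole parameter space.

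The closest earlier results are those of CP and CC. For NPIV, Hall and Horowitz (2005) and Chen and Reiss (2011) found the minimax $L^2$ rates, and Chen, Christensen and Kankanala (2025) attained the CC rate adaptively. For nonlinear models, Horowitz and Lee (2007), Dunker (2021) and Kankanala (2023) give rates in Hilbert norms. Gagliardini and Scaillet (2012) and Chen and Pouzo (2015) prove pointwise normality under conditions that make the nonlinearity negligible. More recently, Feng et al. (2026) bound the conditional moment risk in NPQIV, and Ai, Chen and Wu (2026) derive minimax testing rates in that distance. We know of no earlier minimax sup-norm rate for NPQIV.

Several of our tools are borrowed. The weights in Section 2 are a derivative-free version of the minimax linear weights of Donoho (1994) and Hirshberg and Wager (2021). We combine them with medians of means over a norming set, as in Lugosi and Mendelson (2019). Section 4 uses Le Cam's one-step method, which Zhu (2018) applies in iterated form to parametric quantile IV. The lower bound uses moment matching priors, following Lepski, Nemirovski and Spokoiny (1999). Its threshold is related to those for estimating Hölder smooth functionals in white noise (Nemirovski, 2000).

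Section 2 defines the corrected estimator and Section 3 gives its rate in a Banach norm. Section 4 treats $L^p$ norms. Section 5 applies the results to additive quantile IV regression and states the lower bound. Section 6 concludes. Lemmas and proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean or spectral norm, $\|\cdot\|_X$ for the $L^2$ norm under the law of $X$, and $\|\cdot\|_p$ for the Lebesgue $L^p$ norm. $A^+$ is the Moore–Penrose inverse of $A$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. "Wpa1" means with probability approaching one. We abbreviate $m(\cdot,h)$ to $m(h)$, and we assume that minimizers are chosen measurably.

## 2 Corrected Sieve Minimum Distance Estimation

Let $Z_1,\dots,Z_n$ be a random sample, and split it into three parts of size $\lfloor n/3\rfloor$. Let the linear map $T$ be the pathwise derivative of $m$ at $h_0$. The weak pseudo-norm of CP, with identity weighting, is $\|u\|=\|Tu\|_X$.

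Let $q(X)$ be a vector of instrument functions, and let $Q$ be the $\|\cdot\|_X$-projection onto their span. Define

$$G(h)=E[q(X)\otimes\rho(Z,h)],\qquad Du=E[q(X)\otimes Tu(X)].$$

Let $\hat G_j$ be the sample analog of $G$ on part $j$. When the eigenvalues of $E[qq']$ lie in $[1/C_0,C_0]$,

$$|E[q(X)\otimes g(X)]|\asymp\|Qg\|_X\quad\text{for all square integrable }g. \tag{3}$$

From part 1 we compute a pilot $\hat h$ and a bounded set $\hat{\mathcal N}\ni\hat h$ of plausible sieve elements. Natural choices are a PSMD estimator and a set of near minimizers of its criterion. Let $\mathcal L_n$ be a list of $N_n$ linear functionals, and let $t_n,e_n>0$. The correction has three steps.

**Weights.** For each $\ell\in\mathcal L_n$, let $\hat v_\ell$ minimize

$$\sup_{h\in\hat{\mathcal N}}\Big|\ell(h-\hat h)-v'\{\hat G_1(h)-\hat G_1(\hat h)\}\Big|+t_n|v|. \tag{4}$$

**Correction.** Divide part 2 into $\lceil16\log N_n\rceil$ blocks of equal size, discarding any remainder. Let $\tilde\ell$ be $\ell(\hat h)$ minus the median of the block means of $\hat v_\ell'\{q(X)\otimes\rho(Z,\hat h)\}$.

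**Reconstruction.** Let $\tilde h$ minimize $\max_{\ell\in\mathcal L_n}|\ell(h)-\tilde\ell|$ over $\hat{\mathcal N}$, up to an error of $e_n$.

Problem (4) is convex in $v$ and involves no derivative of $\rho$.

## 3 Convergence Rates in a Banach Norm

Write $h_n=\Pi_nh_0$.

**Assumption 3.1 (localization).** *(i) There is a nonrandom, convex, $\|\cdot\|_s$-bounded set $\mathcal C_n\subseteq\mathcal H$ such that $h_n\in\hat{\mathcal N}\subseteq\mathcal C_n$ wpa1. (ii) The eigenvalues of $E[qq']$ lie in $[1/C_0,C_0]$, and $E[|\rho(Z,h)|^2\mid X]\le C_0$ for $h\in\mathcal C_n$.*

**Assumption 3.2 (norming functionals).** *$N_n\to\infty$, $\log N_n=o(n)$, and for all $u\in\mathcal C_n-\mathcal C_n$,*
$$\max_{\ell\in\mathcal L_n}|\ell(u)|\le\|u\|_s\le2\max_{\ell\in\mathcal L_n}|\ell(u)|+e_n .$$

**Assumption 3.3 (linearization error).** *Uniformly over $h\in\mathcal C_n$: (i) $\|m(h)-T(h-h_n)\|_X\le\eta_n$; (ii) $\|(I-Q)T(h-h_n)\|_X\le\eta_n$; (iii) $|(\hat G_1-G)(h)-(\hat G_1-G)(h_n)|=O_p(\eta_n)$.*

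Define the symmetrized sieve modulus of continuity

$$\bar\omega_n(t)=\sup\{\|h-h'\|_s:\ h,h'\in\mathcal C_n,\ \|h-h'\|\le t\}.$$

If $h_n+c(\mathcal C_n-\mathcal C_n)$ lies in CP's local sieve space for some fixed $c\in(0,1]$, then $\bar\omega_n\le\omega_n/c$.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold and let $t_n=\eta_n+\sqrt{\log N_n/n}$. Then*
$$\|\tilde h-h_0\|_s=O_p\Big(\|h_0-\Pi_nh_0\|_s+\bar\omega_n\big(\eta_n+\sqrt{\log N_n/n}\big)+e_n\Big).$$

**Remark 3.1.** (1) Suppose that $\|h-h_0\|$ and $\|m(h)\|_X$ are $O(\delta_n)$, and that $|(\hat G_1-G)(h)|$ is $O_p(\delta_n)$, uniformly on $\mathcal C_n$. These are the orders behind (2). Assumption 3.3 then holds with $\eta_n\asymp\delta_n$, by the triangle inequality. On a $k$-dimensional sieve, every norm satisfies the inequalities in Assumption 3.2 with $N_n=5^k$ and any $e_n$. So for $k\lesssim n\delta_n^2$ we recover (2), with $\bar\omega_n$ in place of $\omega_n$.

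(2) Typically both terms of $t_n$ are much smaller than $\delta_n$. For the sup-norm on a Hölder ball, evaluations on a grid give $\log N_n\asymp\log n$. Assumption 3.3 involves only a Taylor remainder, approximation errors and a local increment of the empirical process. The sampling error $|(\hat G_1-G)(h_n)|$, which produces $\delta_n$ in (2), does not appear.

## 4 Convergence Rates in $L^p$ Norms

Let $Y=(Y_1,\dots,Y_{d_0})$ with each $Y_l\in[0,1]^d$. We consider functions that are additive in $Y_1,\dots,Y_{d_0}$. The case $d_0=1$ is the unrestricted model.

Take a tensor product Cohen–Daubechies–Vial wavelet basis of $L^2([0,1]^d)$ with regularity above $\max\{\alpha,1\}$, and rotate its coarsest level so that it includes the constant. Let $\psi_1=1,\psi_2,\dots$ list the constant and the nonconstant elements in each argument, in order of increasing resolution. This system is orthonormal. With $\Lambda_j=\{i:2^j\le i<2^{j+1}\}$, it has two standard properties.

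**(W1)** $\sum_{i\in\Lambda_j}|\psi_i|\lesssim2^{j/2}$ and $\|\psi_i\|_p\asymp i^{1/2-1/p}$. Hence $\|\sum_{\Lambda_j}u_i\psi_i\|_p\lesssim2^{j(1/2-1/p)}(\sum_{\Lambda_j}|u_i|^p)^{1/p}$.

**(W2)** There are disjoint sets $\mathcal Y^1,\mathcal Y^2$ and a constant $C$ with the following property. For all large $k$, each set contains the pairwise disjoint supports of $\gtrsim k$ functions $\psi_i$ with $k\le i\le Ck$.

We identify a function with its coefficient sequence. For $\alpha,\varsigma,M>0$, put $a=\alpha/d$, $b=\varsigma/d$, $\beta=a+b+1/2$ and

$$\mathcal H=\Big\{\sum_i\theta_i\psi_i:\ |\theta_i|\le Mi^{-a-1/2}\Big\},\qquad |u|_-^2=\sum_ii^{-2b}u_i^2. \tag{5}$$

Then $\mathcal H$ is a ball of additive Hölder–Zygmund functions of order $\alpha$. Throughout, $h_0\in\mathcal H$ solves (1). Let $B=\sup_{\mathcal H}\|h\|_\infty$ and $V_K=\mathrm{span}\{\psi_1,\dots,\psi_K\}$. Define

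$$\delta_n=n^{-\frac{a+b}{2\beta}},\qquad\varepsilon_n=n^{-\frac a{2\beta}},\qquad
\varepsilon_{n,p}=\begin{cases}\varepsilon_n,&p<\infty,\\(\log n/n)^{a/(2\beta)},&p=\infty.\end{cases}$$

Thus $\varepsilon_{n,2}$ and $\varepsilon_{n,\infty}$ are the optimal NPIV rates.

### 4.1 Residuals that depend on the value $h(Y)$

Let the residual be a scalar $\rho(Z,h(Y))$, and put $F(t|y,x)=E[\rho(Z,t)\mid Y=y,X=x]$.

**Assumption 4.1 (residual).** *For $|t|,|t'|\le B+1$: (i) $|\rho(Z,t)|\le C_0$, and $Y$ has a density given $X$ that is bounded by $C_0$; (ii) $F$ is differentiable in $t$, with $|F'|\le C_0$ and $|F'(t|y,x)-F'(t'|y,x)|\le C_0|t-t'|^\kappa$ for some $\kappa\in(0,1]$; (iii) $E[|\rho(Z,t)-\rho(Z,t')|^2\mid Y,X]\le C_0|t-t'|$.*

Under this assumption $Tu=E[F'(h_0(Y)|Y,X)u(Y)\mid X]$, and for $h\in\mathcal H$,

$$|m(X,h)-T(h-h_0)(X)|\lesssim\int|h-h_0|^{1+\kappa}\le\|h-h_0\|_2^{1+\kappa}. \tag{6}$$

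**Assumption 4.2 (link and curvature).** *(i) $C_0^{-1}|u|_-\le\|Tu\|_X\le C_0|u|_-$ on the closed span of $\{\psi_i\}$. (ii) $C_0^{-1}\|h-h_0\|\le\|m(h)\|_X\le C_0\|h-h_0\|$ for $h\in\mathcal H$.*

**Assumption 4.3 (instruments).** *For each $K$ there is a known vector $q^K(X)$ of length at most $C_0K$, with projection $Q_K$, such that: (i) $|q^K|^2\le C_0K$, and the eigenvalues of $E[q^Kq^{K\prime}]$ lie in $[1/C_0,C_0]$; (ii) $\|(I-Q_K)m(h)\|_X\le C_0K^{-(a+b)}$ for $h\in\mathcal H$; (iii) $\|Q_KTu\|_X\ge C_0^{-1}\|Tu\|_X$ for $u\in V_K$.*

For NPQIV with $\kappa=1$, Assumption 4.1 is of the type used for local identification by Chen, Chernozhukov, Lee and Newey (2014). Its density bound excludes regressors that are also instruments. It also gives $T$ a bounded kernel, so $\sum_i\|T\psi_i\|_X^2<\infty$. Together with Assumption 4.2(i), this forces

$$b>1/2. \tag{7}$$

Assumption 4.2 is the analog on $\mathcal H$ of CP's Condition 6.3. When $\kappa\alpha>\varsigma$, its part (ii) follows, for a given law and some $C_0$, from Assumption 4.1, part (i) and identification of $h_0$ in $\mathcal H$. Near $h_0$ this is a consequence of (6) and Lemma A.1. Away from $h_0$ it follows from the compactness of $\mathcal H$ and the continuity of $m$.

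Assumption 4.3(ii) is CP's Assumption C.2(ii), at the order that yields their optimal $L^2$ rate. Assumption 4.3(iii) says that the chosen instruments are relevant for the sieve.

In this setting we replace the weights (4) by a closed form, which handles all $p$ at once. Put

$$\nu=1+\max\{\kappa,\varsigma/\alpha\},\qquad r_n=\varepsilon_n^{\nu},\qquad t_n=\max\{r_n,n^{-1/2}\},$$
$$k=\lceil n^{1/(2\beta)}\rceil,\qquad K=\lceil t_n^{-1/(a+b)}\rceil.$$

Since $\delta_n=\varepsilon_n^{1+b/a}$, we have $t_n\le\delta_n$ and $K\ge k$.

**Step 1.** With instruments $q^k$, let $\hat h$ minimize $|\hat G_1(h)|$ over the finite sieve
$$\mathcal G_n=\{h\in\mathcal H\cap V_k:\ \theta_i\in i^bn^{-1/2}\mathbb Z\text{ for all }i\}.$$
If $\kappa\alpha\le\varsigma$, set $\tilde h=\hat h$ and stop.

**Step 2.** Let $\hat D$ be the mean over part 2 of $q^K(X)\,\hat w(Z)\,(\psi_1(Y),\dots,\psi_K(Y))$, where
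$$\hat w(Z)=\{\rho(Z,\hat h(Y)+\varepsilon_n)-\rho(Z,\hat h(Y))\}/\varepsilon_n .$$

**Step 3.** With instruments $q^K$, let $\check h=\hat h-\hat D^+\hat G_3(\hat h)\in V_K$. Obtain $\tilde h$ by clipping the $i$th coefficient of $\check h$ to $[-Mi^{-a-1/2},Mi^{-a-1/2}]$ for every $i$.

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold and let $\tilde h$ be given by Steps 1–3. For every $p\in[1,\infty]$,*
$$\|\tilde h-h_0\|_p=O_p\Big(\varepsilon_{n,p}+r_n^{\frac{\alpha+d/p}{\alpha+\varsigma+d/2}}\Big),$$
*uniformly over the laws that satisfy these assumptions with the same constants.*

**Remark 4.1.** The rate is $\varepsilon_{n,p}$ exactly when

$$\nu(\alpha+d/p)\ge\alpha+\varsigma+d/2. \tag{8}$$

This always holds for $p\le2$. For $\kappa=1$ and $\alpha>\varsigma$ it reads $\alpha\ge\varsigma+d/2-2d/p$. The case $p=\infty$ gives the table in the introduction. For example, with $d=\varsigma=\kappa=1$ and $\alpha=2$, the sup-norm rate improves from $n^{-12/49}$ to $(\log n/n)^{2/7}$.

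### 4.2 General residuals

Theorem 3.1 also gives the CC rate for residuals that are vector valued, unbounded, or depend on $h$ at several points. The conditions are then of a higher level.

**Corollary 4.1.** *Let $K=\lceil n^{1/(2a+2b)}\rceil$, $q=q^K$ and $\sigma_n=\varepsilon_n\log n$, and let $h_n$ be the truncation of $h_0$ to $V_K$. Let Assumptions 4.2(i) and 4.3(i) hold. Suppose that:*

*(a) the pilot $\hat h\in\mathcal H\cap V_K$ satisfies $\|\hat h-h_0\|=O_p(\delta_n)$;*

*(b) for $h\in\mathcal H$, we have $E[|\rho(Z,h)|^2\mid X]\le C_0$, $\|m(h)-T(h-h_0)\|_X\lesssim\|h-h_0\|_2^{1+\kappa}$ and $\|(I-Q_K)T(h-h_0)\|_X\lesssim K^{-(a+b)}$;*

*(c) the increment in Assumption 3.3(iii) is $O_p(\sigma_n^{\kappa'}\sqrt{K/n})$, uniformly over $h\in\mathcal H\cap V_K$ with $\|h-h_0\|_2\le\sigma_n$.*

*If $\kappa a>b+1/2$ and $2\kappa'a(a+b)>\beta$, then the estimator of Section 2 can be tuned so that $\|\tilde h-h_0\|_\infty=O_p(\varepsilon_{n,\infty})$.*

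Condition (c) is a local equicontinuity bound of the kind given in CP's Lemma C.3. For fixed $\kappa,\kappa'>0$, both inequalities hold once $\alpha$ is large enough.

## 5 Application to Nonparametric Additive Quantile IV Regression

Consider the model

$$Y_0=h_{01}(Y_1)+\dots+h_{0d_0}(Y_{d_0})+U,\qquad\Pr(U\le0\mid X)=\gamma\in(0,1). \tag{9}$$

Here $h_0=\sum_lh_{0l}$ and $\rho(Z,t)=1\{Y_0\le t\}-\gamma$. Assumption 4.1 holds if the density of $Y$ given $X$ is bounded and the density of $Y_0$ given $(Y,X)$ is bounded and uniformly $\kappa$-Hölder in the outcome. Under Assumptions 4.2 and 4.3, Theorem 4.1 then applies for every $\alpha>0$. The restriction $\alpha>d$ in CP's Proposition 6.2 is not needed.

For the lower bound, let $X\in[0,1]^{d_x}$. Let $q_1=1,q_2,\dots$ be the tensor cosine basis, and let $q^K=(q_1,\dots,q_K)'$. Let $\mathcal P$ be the set of laws that satisfy (9) with $h_0\in\mathcal H$ and Assumptions 4.1–4.3. By (7), this set is empty unless $\varsigma>d/2$.

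**Theorem 5.1.** *Let $\alpha>0$, $\varsigma>d/2$ and $\kappa\in(0,1]$, and let $C_0$ be sufficiently large. For every $p\in[1,\infty]$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\bar h}\ \sup_{P\in\mathcal P}\ P\left(\|\bar h-h_0\|_p\ge c\Big\{\varepsilon_{n,p}+\Big(\frac{r_n}{(\log n)^\nu}\Big)^{\frac{\alpha+d/p}{\alpha+\varsigma+d/2}}\Big\}\right)>0,$$
*where the infimum is over all estimators.*

**Remark 5.1.** (1) Under (8), the minimax $L^p$ rate over $\mathcal P$ is exactly $\varepsilon_{n,p}$. If (8) fails, the minimax rate is polynomially slower, and Theorem 4.1 attains it up to a power of $\log n$.

(2) When $\kappa\alpha\le\varsigma$ we have $r_n=\delta_n$. So curvature and link conditions alone allow no polynomial improvement of (2) in the sup-norm. A linearization error has to enter any sharper general bound, as it does in Theorem 3.1.

(3) The slower rate arises as follows. Oscillations of $h_0$ of height about $\varepsilon_n$ cannot be resolved. Through the nonlinearity, they together shift one moment by about $r_n$. That shift can cancel the signal of a narrow spike located elsewhere. The spike is no larger than $\varepsilon_n$ in $L^2$, but it can dominate the sup-norm error.

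## 6 Conclusion

One correction of a minimum distance estimator replaces the nonparametric rate inside CP's modulus of continuity by a linearization error and a noise term that depends on the norm. For mildly ill-posed additive quantile IV regression under Assumptions 4.1–4.3, this leads to the minimax exponent in every $L^p$ norm.

A logarithmic gap remains when (8) fails. The tuning uses $\alpha,\varsigma,\kappa$ and $M$, and the pilot requires a global search. We do not settle whether the uncorrected PSMD estimator attains the new rates.

## A Lemmas for Convergence Rates

In Lemmas A.2 and A.3, all constants and probability statements are uniform over the laws that satisfy Assumptions 4.1–4.3.

**Lemma A.1.** *Let $|u_i|\le2Mi^{-a-1/2}$ for all $i$. Put $w=|u|_-$ and $p_0=2(a+b)/a$. Then:*

*(1) $\|u\|_p\lesssim w^{a/(a+b)}$ for $p\le p_0$, and $\|u\|_p\lesssim w^{(a+1/p)/\beta}$ for $p\ge p_0$.*

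*(2) $\int|u|^\nu\lesssim w$ for $\nu\ge1+b/a$.*

**Lemma A.2.** *Under Assumptions 4.1–4.3, the pilot of Step 1 satisfies $|\hat h-h_0|_-\lesssim\delta_n$ and $\|\hat h-h_0\|_2\lesssim\varepsilon_n$ wpa1.*

**Lemma A.3.** *Let Assumptions 4.1–4.3 hold with $\kappa a>b$. Let $\bar D$ be the expectation of $\hat D$ given part 1. Put $\Delta=\hat D-\bar D$ and $\vartheta_n=\sqrt{K\log n/(n\varepsilon_n)}$. Then:*

*(1) $K^b\varepsilon_n^\kappa\to0$, $\ K^b\vartheta_n\to0$, $\ K^b\vartheta_n^2\varepsilon_n=o(t_n)$ and $K^2\log n=o(n)$.*

*(2) Wpa1, $|\bar D-D|\lesssim\varepsilon_n^\kappa$, $\ |\Delta|\lesssim\vartheta_n$, and $\min\{|\bar Du|,|\hat Du|\}\gtrsim|u|_-$ for all $u\in V_K$.*

**Lemma A.4.** *For $L\ge1$, let $\pi_+$ and $\pi_-$ be the Binomial$(L,1/2)$ law conditioned on being even and odd, respectively. For $j=0,\dots,L$, let the probability measure $P_j$ have density $1+js$ with respect to $P_0$, where $nL^2E_0[s^2]\le1$. Then the $L^1$ distance between the two mixtures $\sum_j\pi_\pm(j)P_j^{\otimes n}$ is at most $\sqrt{2/L!}$.*

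We use Bernstein's inequality in the following form (Tropp, 2012, Theorem 1.6). Let $A$ be a random $d_1\times d_2$ matrix with $|A|\le R$ and $|E[AA']|,|E[A'A]|\le\sigma^2$. For $x>0$, with probability at least $1-(d_1+d_2)e^{-x}$, the mean of $n$ independent copies of $A$ is within

$$C\big(\sigma\sqrt{x/n}+Rx/n\big) \tag{10}$$

of $E[A]$, where $C$ is universal. We also use the geometric series bound

$$\sum_{j\ge0}\min\{2^{-ja},2^{jc}z\}\lesssim z^{a/(a+c)}\qquad(c>0,\ z\ge0). \tag{11}$$

## B Convergence Rates: Proofs of Theorems

**Proof of Theorem 3.1.** We work on the event in Assumption 3.1(i). The set $\mathcal U=\mathcal C_n-\mathcal C_n$ is convex and symmetric, so $\bar\omega_n(Ct)\le C\bar\omega_n(t)$ for $C\ge1$.

By (3) and Assumption 3.3(i), $|G(h)-D(h-h_n)|\lesssim\eta_n$ on $\mathcal C_n$. In particular $|G(h_n)|\lesssim\eta_n$. With Assumption 3.3(iii), this gives

$$\hat R\equiv\sup_{h\in\mathcal C_n}|\hat G_1(h)-\hat G_1(h_n)-D(h-h_n)|=O_p(t_n).$$

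*Step 1: good weights exist.* Fix $\ell$ and let $w=\sup\{|\ell(u)|:u\in\mathcal U,\ |Du|\le t_n\}$. On $\mathcal U$, (3) and Assumption 3.3(ii) give $\|u\|\lesssim|Du|+\eta_n$. Hence $w\lesssim\bar\omega_n(t_n)$.

Let $\mu$ be the Minkowski functional of $\mathcal U$ on its span. By homogeneity,
$$|\ell(u)|\le w\max\{\mu(u),|Du|/t_n\}.$$
By the Hahn–Banach theorem, the functional $(u,Du)\mapsto\ell(u)$ extends to all pairs $(u,z)$ and remains bounded by $w\max\{\mu(u),|z|/t_n\}$. Write the extension as $\ell_1(u)+v'z$. Setting $z=0$, and then $u=0$, gives

$$\sup_{u\in\mathcal U}|\ell(u)-v'Du|\le w,\qquad t_n|v|\le w.$$

*Step 2: bias.* At this $v$, the criterion (4) is at most $2w+2w\hat R/t_n$. So at $\hat v_\ell$ both terms of (4) are $O_p(\bar\omega_n(t_n))$, uniformly in $\ell$. Take $h=h_n$ in (4), and note that $|\hat G_1(\hat h)-\hat G_1(h_n)-G(\hat h)|\lesssim\hat R+\eta_n$. This gives

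$$\max_\ell|\ell(\hat h)-\hat v_\ell'G(\hat h)-\ell(h_n)|=O_p(\bar\omega_n(t_n)).$$

*Step 3: noise.* Given part 1, the variable $\hat v_\ell'\{q(X)\otimes\rho(Z,\hat h)\}$ has mean $\hat v_\ell'G(\hat h)$ and variance at most $C_0^2|\hat v_\ell|^2$. By Chebyshev's inequality, each block mean is within $C|\hat v_\ell|\sqrt{\log N_n/n}$ of this mean with probability at least $3/4$. By Hoeffding's inequality, the median is within the same distance with probability at least $1-N_n^{-2}$. A union bound and Step 2 yield
$$\max_\ell|\tilde\ell-\ell(h_n)|=O_p(\bar\omega_n(t_n)).$$

Since $h_n\in\hat{\mathcal N}$, we have $\max_\ell|\ell(\tilde h-h_n)|\le2\max_\ell|\tilde\ell-\ell(h_n)|+e_n$. Assumption 3.2 completes the proof. *Q.E.D.*

**Proof of Theorem 4.1.** If $\kappa a\le b$, then $r_n=\delta_n$, and the result follows from Lemmas A.1(1) and A.2.

Now let $\kappa a>b$. We work on the event $\mathcal E$ on which the bounds of Lemmas A.2 and A.3 hold. This event depends only on parts 1 and 2. Let $h_K$ be the truncation of $h_0$ to $V_K$, and put $u=\hat h-h_K$. Then
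$$|u|=\|u\|_2\lesssim\varepsilon_n,\qquad|h_0-h_K|_-\lesssim K^{-(a+b)}\le t_n.$$

*Step 1: decomposition.* The matrices $\hat D$ and $\bar D$ have full column rank, and $\hat D\hat D^+$ and $\bar D\bar D^+$ are orthogonal projections. Lemma A.3(2) therefore gives, for every vector $y$,

$$|\hat D^+y|_-+|\bar D^+y|_-\lesssim|y|. \tag{12}$$

So the $i$th row of either inverse has norm $\lesssim i^b$, and both inverses have spectral norm $\lesssim K^b$.

Put $\xi=\hat G_3(\hat h)-G(\hat h)$ and $z=G(\hat h)-\bar Du$. Then $\check h-h_K=-\hat D^+(\xi+z-\Delta u)$. Thus $\check h-h_0=v+\zeta$, where

$$v=-\hat D^+z+(\hat D^+-\bar D^+)\Delta u+(h_K-h_0),\qquad\zeta=-\hat D^+\xi+\bar D^+\Delta u.$$

*Step 2: $|v|_-\lesssim t_n$.* By (3), (6) and Lemma A.3(2),
$$|z|\lesssim\|m(\hat h)-T(\hat h-h_0)\|_X+\|T(h_K-h_0)\|_X+|\bar D-D||u|\lesssim\varepsilon_n^{1+\kappa}+t_n\lesssim t_n.$$
Next, write $I=\bar D\bar D^++(I-\bar D\bar D^+)$ and use $\bar D'(I-\bar D\bar D^+)=0$. This gives the standard perturbation identity

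$$\hat D^+-\bar D^+=-\hat D^+\Delta\bar D^++\hat D^+(\hat D^+)'\Delta'(I-\bar D\bar D^+).$$

By (12) and Lemma A.3,
$$|(\hat D^+-\bar D^+)\Delta u|_-\lesssim K^b|\Delta|^2|u|\lesssim K^b\vartheta_n^2\varepsilon_n\lesssim t_n.$$
Applying (12) to $z$ proves the claim.

*Step 3: the coordinates of $\zeta$.* Given parts 1 and 2, $(\hat D^+\xi)_i$ is a centered sample mean. Its summands have variance $\lesssim i^{2b}$ and are bounded by $Ci^b\sqrt K$.

Given part 1, $(\bar D^+\Delta u)_i$ is the centered sample mean of $g_i(X)\hat w(Z)u(Y)$, where $g_i=(\bar D^+q^K)_i$. Assumption 4.1 gives $E[\hat w^2\mid Y,X]\lesssim1/\varepsilon_n$ and $E[u(Y)^2\mid X]\lesssim\varepsilon_n^2$. So the summands have variance $\lesssim i^{2b}\varepsilon_n$. By (W1), $\|u\|_\infty\lesssim\sqrt K\varepsilon_n$, so they are bounded by $Ci^bK$.

Applying (10) to both means, we obtain for $i\le K$ and $x>0$

$$\Pr\Big(\mathcal E,\ |\zeta_i|>Ci^bn^{-1/2}\big(\sqrt x+xK/\sqrt n\big)\Big)\le4e^{-x}.$$

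Since $K^2\log n=o(n)$, it follows that

$$E[1_{\mathcal E}|\zeta_i|^p]\lesssim(i^bn^{-1/2})^p\ \ (p<\infty),\qquad\max_i i^{-b}|\zeta_i|\lesssim\sqrt{\log n/n}\ \text{ wpa1}. \tag{13}$$

For $i>K$ we have $\zeta_i=0$.

*Step 4: clipping.* Because $h_0\in\mathcal H$, the $i$th coefficient of $\tilde h-h_0$ is at most $\min\{2Mi^{-a-1/2},|v_i|+|\zeta_i|\}$ in absolute value. Hence we can write $\tilde h-h_0=v^*+\zeta^*$ with
$$|v_i^*|\le\min\{2Mi^{-a-1/2},|v_i|\},\qquad|\zeta^*_i|\le\min\{2Mi^{-a-1/2},|\zeta_i|\}.$$

By Lemma A.1(1), Step 2 and $t_n\le\delta_n$,
$$\|v^*\|_p\lesssim t_n^{a/(a+b)}+t_n^{(a+1/p)/\beta}\lesssim\varepsilon_n+r_n^{(a+1/p)/\beta}.$$

For $p<\infty$, (W1), (13) and (11) give
$$E[1_{\mathcal E}\|\zeta^*\|_p]\lesssim\sum_j\min\{2^{-ja},2^{j(b+1/2)}n^{-1/2}\}\lesssim\varepsilon_n.$$
For $p=\infty$, the same sum with $\sqrt{\log n/n}$ in place of $n^{-1/2}$ gives $\|\zeta^*\|_\infty\lesssim\varepsilon_{n,\infty}$ wpa1. *Q.E.D.*

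**Proof of Corollary 4.1.** Take
$$\hat{\mathcal N}=\{h\in\mathcal H\cap V_K:|h-\hat h|_-\le\delta_n\log n\},\qquad\mathcal C_n=\{h\in\mathcal H\cap V_K:|h-h_0|_-\le2\delta_n\log n\}.$$
Since $|h_n-h_0|_-\lesssim n^{-1/2}$, Assumption 3.1 holds.

By Lemma A.1, $\|h-h_0\|_2\le\sigma_n$ on $\mathcal C_n$ for large $n$. The two inequalities in the corollary give $\sigma_n^{1+\kappa}=o(n^{-1/2})$ and $\sigma_n^{\kappa'}\sqrt K\to0$. So Assumption 3.3 holds with $\eta_n=\sqrt{\log n/n}$.

The elements of $\mathcal H\cap V_K$ have Lipschitz constants bounded by a power of $n$. Evaluations on a grid of polynomial size therefore satisfy Assumption 3.2 with $e_n=1/n$.

Finally, $\bar\omega_n(t)\lesssim t^{a/\beta}$ by Lemma A.1, and $\|h_n-h_0\|_\infty\lesssim K^{-a}\le\varepsilon_n$. Theorem 3.1 gives the result. *Q.E.D.*

## C Convergence Rates: Proofs of Lemmas

**Proof of Lemma A.1.** We use the pointwise interpolation argument that Brezis and Mironescu (2001) attribute to Oru. Let $u_{(j)}=\sum_{i\in\Lambda_j}u_i\psi_i$ and $R=(\sum_j2^{-2jb}u_{(j)}^2)^{1/2}$. Then $\|R\|_2\lesssim w$.

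By (W1), $|u_{(j)}|\lesssim\min\{2^{-ja},2^{jb}R\}$ pointwise. So (11) gives $|u|\lesssim R^{a/(a+b)}$. Hence
$$\|u\|_{p_0}\lesssim w^{a/(a+b)},\qquad\int|u|^{1+b/a}\lesssim\|R\|_1\lesssim w.$$
Since $u$ is uniformly bounded, this proves (2). It also proves (1) for $p\le p_0$.

Property (W1) further gives $\|u_{(j)}\|_\infty\lesssim\min\{2^{-ja},2^{j(b+1/2)}w\}$, so $\|u\|_\infty\lesssim w^{a/\beta}$ by (11). For $p\ge p_0$,
$$\|u\|_p\le\|u\|_{p_0}^{p_0/p}\|u\|_\infty^{1-p_0/p}\lesssim w^{2/p+(1-p_0/p)a/\beta}=w^{(a+1/p)/\beta}.$$
*Q.E.D.*

**Proof of Lemma A.2.** Since $\sqrt n\le k^\beta$ and $k^k/k!\le e^k$,
$$\#\mathcal G_n\le\prod_{i\le k}(1+2M\sqrt n\,i^{-\beta})\le\prod_{i\le k}(1+2M)(k/i)^\beta\le e^{Ck}.$$
The unit sphere of the instrument coefficients has a $1/2$-net with at most $5^{C_0k}$ points. For a unit vector $v$, the variable $v'q^k(X)\rho(Z,h(Y))$ has second moment $\lesssim1$ and is bounded by $C\sqrt k$. By (10) with $x\asymp k$ and a union bound, wpa1
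$$\max_{h\in\mathcal G_n}|\hat G_1(h)-G(h)|\lesssim\sqrt{k/n}+k^{3/2}/n\lesssim\delta_n.$$
The last step uses $k^2\lesssim n$, which follows from (7).

Round the first $k$ coefficients of $h_0$ toward zero to obtain $h^*\in\mathcal G_n$. Then $|h^*-h_0|_-^2\lesssim k/n+k^{-2(a+b)}\lesssim\delta_n^2$. By Assumption 4.2 and (3), $|G(h^*)|\lesssim\delta_n$. Since $\hat h$ minimizes $|\hat G_1|$, it follows that $|G(\hat h)|\lesssim\delta_n$.

By (3) and Assumption 4.3(ii), $\|m(\hat h)\|_X\lesssim\delta_n$. Assumption 4.2 gives the first claim, and Lemma A.1(1) gives the second. *Q.E.D.*

**Proof of Lemma A.3.** (1) Let $\lambda=\min\{\kappa a-b,1/2\}>0$ and $x=\lambda/(a+b)$. Then
$$n\asymp k^{2a+2b+1},\qquad\varepsilon_n\asymp k^{-a},\qquad t_n\asymp k^{-(a+b+\lambda)},\qquad K\asymp k^{1+x}.$$
Also $a\ge b+\lambda$, and $a+b>1$ by (7). We check that each of four quantities is a negative power of $n$, which absorbs the logarithms.

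- $K^b\varepsilon_n^\kappa\asymp k^{b+bx-\kappa a}$, and $bx<\lambda\le\kappa a-b$.
- $K^{2b+1}/(n\varepsilon_n)\asymp k^{(2b+1)x-a}$, and $(2b+1)x<(2b+1)\lambda\le b+\lambda\le a$.
- $K^{b+1}/(nt_n)\asymp k^{(b+1)x+\lambda-a}$. Since $\lambda\le1/2<2b^2$, we have $(b+1)\lambda<b(\lambda+2b)\le b(a+b)$. So $(b+1)x<b\le a-\lambda$.
- $K^2/n\lesssim n^{1/(a+b)-1}$, because $t_n\ge n^{-1/2}$.

(2) Condition on part 1, on the event of Lemma A.2. We have
$$E[\hat w\mid Y,X]=\varepsilon_n^{-1}\int_0^{\varepsilon_n}F'(\hat h(Y)+t|Y,X)\,dt.$$
This differs from $F'(h_0(Y)|Y,X)$ by at most $C_0(|\hat h-h_0|(Y)+\varepsilon_n)^\kappa$. The density bound, the Cauchy–Schwarz inequality and $\kappa\le1$ give
$$E\big[(|\hat h-h_0|(Y)+\varepsilon_n)^\kappa|u(Y)|\ \big|\ X\big]\lesssim\varepsilon_n^\kappa\|u\|_2.$$
So $|\bar D-D|\lesssim\varepsilon_n^\kappa$, by (3).

By (W1), $\sum_{i\le K}\psi_i^2\lesssim K$. Hence the summands of $\hat D$ have norm $\lesssim K/\varepsilon_n$. Both of their second moment matrices also have norm $\lesssim K/\varepsilon_n$. This is because $E[\hat w^2\mid Y,X]\lesssim1/\varepsilon_n$ and the Gram matrices of $q^K(X)$ and $(\psi_i(Y))_{i\le K}$ are bounded. By (10) with $x\asymp\log n$, we get $|\Delta|\lesssim\vartheta_n+\vartheta_n^2\lesssim\vartheta_n$ wpa1.

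For $u\in V_K$, Assumptions 4.2(i) and 4.3(iii) give $|Du|\gtrsim|u|_-\ge K^{-b}|u|$. By part (1), both $|\bar D-D|$ and $|\Delta|$ are $o(K^{-b})$. This proves the last claim. *Q.E.D.*

**Proof of Lemma A.4.** Let $\mu_l=\sum_j\{\pi_+(j)-\pi_-(j)\}j^l=2^{1-L}\sum_j(-1)^j\binom Ljj^l$. Then $\mu_l=0$ for $l<L$, and $|\mu_l|\le L^l$ for all $l$.

With respect to $P_0^{\otimes n}$, the difference of the two mixtures has density $\sum_l\mu_l\Sigma_l$. Here $\Sigma_l$ is the $l$th elementary symmetric polynomial in $s(Z_1),\dots,s(Z_n)$. Since $E_0[s]=0$, the $\Sigma_l$ are orthogonal, and $E_0[\Sigma_l^2]=\binom nl(E_0[s^2])^l$. So the squared $L^2$ norm of this density is at most
$$\sum_{l\ge L}\frac{(nL^2E_0[s^2])^l}{l!}\le\frac2{L!}.$$
The $L^1$ norm is at most the $L^2$ norm. *Q.E.D.*

## D Application: Proof of Theorem 5.1

The constants in this proof do not depend on $C_0$.

*Step 1: a family of laws.* Let $s_1=1$ and $s_i=c_1i^{-b}$ for $i\ge2$. Let $(Y,X)$ have density
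$$f(y,x)=\sum_is_i\psi_i(y)q_i(x).$$
The $q_i$ are uniformly bounded and $b>1/2$. So by (W1) the series converges uniformly, and $1/2\le f\le3/2$ for small $c_1$. Both marginals are uniform, and
$$Au\equiv E[u(Y)\mid X]=\sum_is_iu_iq_i.$$

Let $F_0$ be a smooth distribution function with $F_0(t)=\gamma+c_2t$ for $|t|\le B+2$, where $c_2>0$ is small. Let $\chi$ be smooth, equal to one for $|t|\le B+1$, and zero for $|t|\ge B+2$. Given an index $i_0$ and functions $\varphi(y,t)$ and $g(x)$, let $P_g$ be the law under which

$$\Pr(Y_0\le t\mid Y=y,X=x)=F_0(t)+\chi(t)\Big\{\frac{q_{i_0}(x)\varphi(y,t)}{f(y,x)}-g(x)\Big\}.$$

In every use below, $\varphi$, $\partial_t\varphi$ and $g$ tend to zero uniformly. For large $n$ the right side is therefore a distribution function, with density at least $c_2/2$ on the support of $\chi$. For two such functions $g,g'$ and the same $\varphi$ and $i_0$,

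$$|dP_{g'}/dP_g-1|\lesssim|g'(x)-g(x)|. \tag{14}$$

Under $P_g$, for $h\in\mathcal H$,

$$m(h)=c_2Ah+q_{i_0}\int\varphi(y,h(y))\,dy-g. \tag{15}$$

*Step 2: the term $\varepsilon_{n,p}$.* Take $\varphi=0$ and $g=c_2Ah_0$, where $h_0\in\mathcal H$ and $\|h_0\|_\infty\to0$. Then $m(h)=c_2A(h-h_0)$, so the law belongs to $\mathcal P$ when $C_0$ is large. By (14), the Kullback–Leibler divergence of the sample from the sample with $h_0=0$ is $\lesssim n|h_0|_-^2$.

We use Theorem 2.5 of Tsybakov (2009). Suppose that $H+1$ hypotheses are pairwise $2\epsilon$ apart, that $H\to\infty$, and that each has divergence at most $(\log H)/10$ from the first. Then, under one of them, any estimator has error at least $\epsilon$ with probability bounded away from zero.

Let $I_k$ be the index set that (W2) provides in $\mathcal Y^1$, and let $c>0$ be small.

For $p<\infty$, take $h_0=ck^{-a-1/2}\sum_{i\in I_k}\omega_i\psi_i$ with $\omega_i\in\{0,1\}$. The Varshamov–Gilbert lemma provides $e^{c'k}$ vectors $\omega$, including zero, whose pairwise Hamming distances are $\gtrsim k$. By (W1), the corresponding $L^1$ distances are $\gtrsim ck^{-a}$. The divergences are $\lesssim c^2nk^{1-2\beta}\le c^2k$.

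For $p=\infty$, let $k_1=\lceil(n/\log n)^{1/(2\beta)}\rceil$. Take zero and the functions $ck_1^{-a-1/2}\psi_i$ for $i\in I_{k_1}$. Their sup-norm distances are $\gtrsim ck_1^{-a}$, and the divergences are $\lesssim c^2\log n$.

In both cases, a small $c$ gives the lower bound $\varepsilon_{n,p}$.

*Step 3: hypotheses for the second term.* Let $I=I_k$, $L=\lceil\log n\rceil$ and $\tau=c_4k^{-a}/L$. Put $\bar\psi=k^{-1/2}\sum_{i\in I}\psi_i$. Then $\|\bar\psi\|_\infty\lesssim1$ and $\|\bar\psi\|_2\gtrsim1$.

Fix a smooth 2-periodic function $\Phi$ with $|\Phi|\le1$ that equals $(-1)^j$ on $[j-\frac14,j+\frac14]$ for each integer $j$. Define

$$\varphi(y,t)=c_3\tau^\nu|\bar\psi(y)|^{\nu+2}\,\Phi\Big(\frac t{\tau\bar\psi(y)}\Big),\qquad r=c_3\tau^\nu\int|\bar\psi|^{\nu+2}\asymp\frac{r_n}{(\log n)^\nu},$$

with $\varphi=0$ where $\bar\psi=0$. By (W2), we can choose $\psi_{i_0}$ supported in $\mathcal Y^2$ with $i_0\asymp r^{-1/\beta}$ and $i_0^\beta\le c_1c_2M/r$.

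For $J\in\{0,\dots,L\}^I$, put
$$u_J=\tau k^{-1/2}\sum_{i\in I}J_i\psi_i,\qquad g_J=c_2Au_J.$$
Then $\|g_J\|_\infty\le c_2\|u_J\|_\infty\lesssim k^{-a}$. When all the $J_i$ have the same parity, let $\sigma=(-1)^{J_i}$ and define
$$h_J=u_J-\frac{\sigma r}{c_2s_{i_0}}\psi_{i_0}.$$
For small $c_4$, the choice of $i_0$ ensures that $h_J\in\mathcal H$.

On the support of $\psi_i$, for $i\in I$, we have $h_J=J_i\tau\bar\psi$. Therefore $\int\varphi(y,h_J(y))\,dy=\sigma r$. In (15), this cancels the contribution of $\psi_{i_0}$ to $c_2Ah_J$. So $m(h_J)=0$ under $P_{g_J}$.

*Step 4: these laws belong to $\mathcal P$.* We have $|\partial_t\varphi|\lesssim\tau^{\nu-1}$ and $|\partial_t^2\varphi|\lesssim\tau^{\nu-2}$. So the $\kappa$-Hölder constant of $\partial_t\varphi$ is $\lesssim\tau^{\nu-1-\kappa}\le1$. This gives Assumption 4.1.

Since $\Phi'$ vanishes at the integers, $\partial_t\varphi(y,h_J(y))=0$. Hence $T=c_2A$. This gives Assumptions 4.2(i) and 4.3(iii). Assumption 4.3(i) is immediate.

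By (15), for $h\in\mathcal H$,
$$m(h)=T(h-h_J)+q_{i_0}R(h),\qquad R(h)=\int\{\varphi(y,h(y))-\varphi(y,h_J(y))\}\,dy.$$
For integers $j$ we have $|\Phi(j+z)-\Phi(j)|\le2|4z|^\nu$. By Lemma A.1(2),
$$|R(h)|\le Cc_3\int|h-h_J|^\nu\le C'c_3|h-h_J|_-,$$
where $C'$ does not depend on $c_3$. For small $c_3$, this is at most $\frac12\|T(h-h_J)\|_X$. This gives Assumption 4.2(ii).

It remains to check Assumption 4.3(ii). For every $K$,
$$\|(I-Q_K)T(h-h_J)\|_X^2\lesssim\sum_{i>K}i^{-2\beta}\lesssim K^{-2(a+b)}.$$
If $K\ge i_0$, the term $q_{i_0}R(h)$ lies in the span of $q^K$. Otherwise its norm is at most $2r\lesssim i_0^{-\beta}\le K^{-(a+b)}$.

*Step 5: the parity cannot be detected.* Let $\bar P_\pm$ be the mixture of $P_{g_J}^{\otimes n}$ when the $J_i$ are independent with law $\pi_\pm$. The laws $P_{g_J}$ are well defined for every $J$, including those of mixed parity.

Fix $i\in I$ and all the coordinates of $J$ other than $J_i$. The density of $P_{g_J}$ is affine in $J_i$. Relative to the law with $J_i=0$, it equals $1+J_is$, where $|s|\lesssim\tau k^{-b-1/2}$ by (14). For small $c_4$,
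$$nL^2\|s\|_\infty^2\le Cc_4^2\,nk^{-2\beta}\le1.$$

Now change the prior from $\pi_+$ to $\pi_-$ one coordinate at a time. At each change, apply Lemma A.4 conditionally on the other coordinates. The $L^1$ distance between $\bar P_+$ and $\bar P_-$ is then at most $\#I\sqrt{2/L!}$. This tends to zero, because $\lceil\log n\rceil!$ grows faster than any power of $n$.

*Step 6: conclusion.* Let $J$ be even and $J'$ be odd. Restricting the norm to $\mathcal Y^2$ gives
$$\|h_J-h_{J'}\|_p\ge\frac{2r}{c_2s_{i_0}}\|\psi_{i_0}\|_p\equiv2\epsilon,\qquad\epsilon\asymp r\,i_0^{\,b+1/2-1/p}\asymp r^{(a+1/p)/\beta}.$$
An estimator with error less than $\epsilon$ therefore determines the parity. By Step 5, every estimator has error at least $\epsilon$ with probability at least $1/2-o(1)$ under some law in $\mathcal P$.

The larger of this bound and the bound in Step 2 is at least half their sum. This proves the theorem. *Q.E.D.*
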